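# Polynomial Growth of Interior Point Iteration Counts for a Fixed Smooth Poisson Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior point methods for PDE-constrained optimization are usually observed to need only a few more iterations each time the mesh is refined. We show that this behaviour can fail polynomially. In dimensions $d=2,3$, and for any regularization parameter, we construct one Poisson control problem with $C^\infty$ data and with state and control bounds. We discretize it by $Q1$ elements on uniform meshes of size $h$ with $N$ nodes.

The feasible long-step primal–dual method, with a fixed centering parameter, a two-sided wide neighbourhood and a central starting point, needs $\Omega(N^{3/4})$ iterations to reduce the duality gap to a small multiple of $h^{2-d/2}$. The short-step method needs only $O(\sqrt N\log N)$. Moreover, every feasible method that stays in such a neighbourhood, and reduces the gap and the state slacks by bounded factors per step, is slow whatever directions it uses. It needs $\Omega(\sqrt{N/\log N})$ iterations for a gap of order $1/\log N$ if $d=2$, and $\Omega(N^{1/3})$ iterations for a fixed gap if $d=3$. The problem satisfies a Slater condition, but not strict complementarity.

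**Keywords** Interior point methods · PDE-constrained optimization · State constraints · Mesh dependence · Iteration complexity

## 1 Introduction

We study the number of iterations that an interior point method (IPM) needs on discretizations of the optimal control problem

$$
\begin{aligned}
\min_{y,u}\quad&\tfrac12\|y-\widehat y\|_{L_2(\Omega)}^2+\tfrac\beta2\|u\|_{L_2(\Omega)}^2\\
\text{s.t.}\quad&-\nabla^2y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\
&y\le y_b,\qquad u\ge u_a\ \text{ in }\Omega,
\end{aligned}\tag{1}
$$

where $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, and $\beta>0$. A mesh with $N$ nodes turns (1) into a convex quadratic program. To reduce its duality gap by a constant factor, general theory allows $O(\sqrt N)$ iterations for short-step methods [8], and $O(N)$ for long-step methods, which are closer to practical codes [6,16].

Computations suggest that both bounds are very pessimistic. Pearson and Gondzio [10] developed preconditioners for the Newton systems of (1), and found that halving the mesh size cost roughly one more interior point iteration. They also noted that provable mesh independence is available for control constraints, but not for state constraints (see [2,14]). The efficiency of the whole approach depends on this question, because even an optimal preconditioner gives a fast solver only if few Newton systems have to be solved.

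One might expect that refining a single smooth problem cannot produce worst-case behaviour. We prove that it can. In two dimensions, the $\sqrt N$ bound is attained up to logarithms by all feasible methods that follow a two-sided wide neighbourhood of the central path with steps of bounded relative size. In three dimensions, no such method is mesh independent, even for a fixed tolerance. Our main result is that the standard long-step method, with fixed centering and a central start, needs $\Omega(N^{3/4})$ iterations in both dimensions. It is therefore polynomially slower than the short-step method.

The closest lower bounds come from linear programming. Todd and Ye [13] showed that long-step primal–dual methods can need $\Omega(n^{1/3})$ iterations for a constant reduction of the gap, where $n$ is the number of inequalities. Redundant Klee–Minty cubes give nearly worst-case examples for methods that follow the central path closely [5]. The bounds in [1] are exponential in the dimension, but use a doubly exponential range of the barrier parameter. Closest in spirit is Powell's example [11], a discretized semi-infinite program on which Karmarkar's algorithm needs a number of steps proportional to $n$. We know of no published example in which a primal–dual path-following method needs polynomially more than $\sqrt n$ iterations for a bounded reduction of the gap. In the other direction, Vladu [15] obtained about $n^{1/3}$ iterations for quadratic programs with M-matrix Hessians.

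In optimal control, it is known that logarithmic barrier solutions may touch a state bound, which motivated the higher order barriers of Schiela [12]. Mesh-dependent iteration counts for active set methods, caused by the active set shrinking one layer at a time, are analysed in [9].

Our example uses the two bounds together. An active control bound forces the state to meet its own bound at a single point, where the multiplier concentrates. This contact point moves as the barrier parameter decreases, and an IPM must follow it from node to node. The long-step method also jams against the boundary of its neighbourhood at each node, for about $\sqrt N$ iterations.

The paper is organized as follows. Section 2 describes the discretization and the algorithm. Section 3 gives the model problem and the main results. In Section 4 we locate the contact point, and in Section 5 we analyse the long steps. Section 6 contains concluding remarks.

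## 2 Interior point methods for Poisson control

### 2.1 Discretization and Newton iteration

Let $\Omega=(-1,1)^d$ carry a uniform mesh of size $h$, where $1/h$ is an integer. There are $N=(2/h-1)^d$ interior nodes, and we regard vectors as functions on them. We write

$$(f,g)=h^d\sum_xf(x)g(x),\qquad\|f\|=(f,f)^{1/2},\qquad\|f\|_1=(|f|,1).$$

A set of nodes as a subscript restricts the sum to that set. The letters $c,C$ denote positive constants. They may depend on the data and on the parameters of the method, but not on $h$ or on the iterate.

As in [10], we use $Q1$ elements for both state and control, with stiffness matrix $K$ and consistent mass matrix $M$:

$$
\min\ \tfrac12y^\top My-y_d^\top y+\tfrac\beta2u^\top Mu\quad\text{s.t.}\quad Ky=Mu,\quad y\le y_b,\quad u\ge u_a.\tag{2}
$$

Here $y_d(x)=\int_\Omega\widehat y\phi_x$, where $\phi_x$ is the basis function at $x$. The matrix $\bar M=h^{-d}M$ is nonnegative and couples only neighbouring nodes. Its row sums are at most one, and its eigenvalues lie in $[3^{-d},1]$. With $\mathbf 1_x$ the unit vector at $x$, set

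$$S=K^{-1}M,\qquad g_x=\bar MK^{-1}\mathbf 1_x,\qquad H=\bar M(\beta I+S^2),\qquad q=\sum_xy_d(x)g_x.$$

Then $y(x)=(g_x,u)$, and the objective equals $\frac12(Hu,u)-(q,u)$. The matrix $H$ is symmetric, with $cI\preceq H\preceq CI$.

Let $s=y_b-y$ and $t=u-u_a$ be the slacks, and let $\nu$ and $h^dz$ be their multipliers. A primal–dual point is *strictly feasible* if $s,t,\nu,z>0$ and

$$z=Hu-q+\sum_x\nu(x)g_x.\tag{3}$$

We index the $2N$ inequalities by $i$. Their scaled complementarity products $w_i$ are the numbers $h^{-d}s(x)\nu(x)$ and $t(x)z(x)$, and $\mu$ is their average. The duality gap is $2Nh^d\mu$, which is comparable to $\mu$ on every mesh. The *central path* consists of the points with all $w_i$ equal. For $\gamma\in(0,1)$ we use the two-sided wide neighbourhood of [3,6],

$$\mathcal N(\gamma)=\{\text{strictly feasible points with }\gamma\mu\le w_i\le\mu/\gamma\text{ for all }i\}.$$

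Given $\sigma\in(0,1)$, the Newton direction $(\delta u,\delta\nu,\delta z)$ preserves (3) and satisfies

$$a_i+b_i=\chi_i:=\sigma\mu/w_i-1.\tag{4}$$

Here $a_i$ is the relative increment of the slack ($\delta s/s$ or $\delta u/t$), and $b_i$ is that of the multiplier. On $\mathcal N(\gamma)$ we have $|\chi_i|\le1/\gamma$.

### 2.2 Algorithm

We consider the standard long-step method, and allow an inexact line search such as backtracking.

> **Long-Step Method**
>
> *Parameters:* $\gamma,\sigma\in(0,1)$, $\eta\in(0,1]$, tolerance $\epsilon$, starting point in $\mathcal N(\gamma)$.
>
> **while** $\mu>\epsilon$
>
> 1. Compute the Newton direction.
> 2. Let $\bar\alpha$ be the largest number in $(0,1]$ such that every step of length $\alpha\in[0,\bar\alpha]$ stays in $\mathcal N(\gamma)$ and satisfies $\mu(\alpha)\le(1-\frac12\alpha(1-\sigma))\mu$.
> 3. Take a step of any length $\alpha\in[\eta\bar\alpha,\bar\alpha]$.
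>
> **end**

By (3), we have $h^d\sum_iw_ia_ib_i=(H\delta u,\delta u)$. Hence

$$
w_i(\alpha)=(1-\alpha)w_i+\alpha\sigma\mu+\alpha^2w_ia_ib_i,\qquad
\mu(\alpha)=(1-\alpha+\alpha\sigma)\mu+\alpha^2\widetilde\mu,\tag{5}
$$

where $\widetilde\mu=(H\delta u,\delta u)/(2Nh^d)\ge0$. The next lemma collects standard consequences.

**Lemma 1** *At every point of $\mathcal N(\gamma)$ the following hold.*

*(a) $h^d\sum_i(a_i^2+b_i^2)\le C$, $\|\delta u\|\le C\sqrt\mu$ and $\widetilde\mu\le C\mu$.*

*(b) The decrease condition and all conditions $w_i(\alpha)\le\mu(\alpha)/\gamma$ hold strictly for $0<\alpha\le c$. The condition $w_i(\alpha)\ge\gamma\mu(\alpha)$ holds strictly for $0<\alpha\le c/(1+a_i^2)$.*

*(c) Let $\omega=\gamma^2\sigma/(2+1/\gamma)$. A step of the method multiplies each slack and multiplier by a factor in $[\omega,1/\omega]$, and $\mu$ by a factor in $[\omega,1]$.*

*Proof* Squaring (4) and summing gives

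$$h^d\sum_iw_i(a_i^2+b_i^2)+2(H\delta u,\delta u)=h^d\sum_iw_i\chi_i^2\le C\mu,$$

which proves (a). Part (b) follows from (5), since $-C(1+a_i^2)\le a_ib_i\le\chi_i^2/4$. For (c), note that $\mu(\alpha)\ge\sigma\mu$. The positive numbers $1+\alpha a_i$ and $1+\alpha b_i$ therefore have product at least $\gamma^2\sigma$, and their sum is at most $2+1/\gamma$. □

In particular $\bar\alpha\ge c/N$, which gives the usual bound of $O(N\log(\mu_0/\epsilon))$ iterations.

## 3 The model problem and main results

Fix $d\in\{2,3\}$ and $\beta>0$. Let $G$ be the Dirichlet Green's function of $\Omega$, let $\mathcal S$ be the corresponding solution operator, and let $\Gamma$ be the fundamental solution of $-\nabla^2$. Put $\Omega_0=\{|x|<1/4\}$ and $\Omega'=\Omega\setminus\overline{\Omega_0}$.

*State bound and desired state.* We take $y_b(x)=|x|^2$. We take $\widehat y$ to be a radial $C^\infty$ function of integral one, positive in $\Omega_0$ and zero elsewhere. By Newton's theorem,

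$$\zeta:=\Gamma-\Gamma*\widehat y=G(0,\cdot)-\mathcal S\widehat y$$

is positive in $\Omega_0$ and vanishes in $\Omega'$.

*Control bound.* Let $G'(\xi)=\partial_{x_1}G(0,\xi)$. Let $\psi\in L_2(\Omega')$, extended by zero, be the unique solution of

$$\beta\psi+\mathcal S^2\psi=G'\quad\text{in }\Omega'.\tag{6}$$

The function $\psi$ is bounded and continuous in $\Omega'$, and is not identically zero. It is odd in $x_1$ and even in the other coordinates. Choose a closed ball in $\Omega'$ on which $\psi>0$, and let $B$ be the union of its images under the reflections in $x_2,\dots,x_d$. Finally, choose $u_a\in C^\infty(\overline\Omega)$, even in $x_2,\dots,x_d$, with

$$u_a=0\ \text{ on }\overline{\Omega_0}\cup B,\qquad u_a<0\ \text{ elsewhere in }\overline\Omega.$$

We call (1) with these data the *model problem*. None of the data depend on $h$. The solution is $y=u=0$, with a unit point mass at the origin as state multiplier and $\zeta$ as control multiplier. Strict complementarity fails on $B$.

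Adding a small positive constant to $u_a/2$ gives a control that satisfies all the inequalities strictly. This holds for (1), and for (2) on all fine meshes, so the central path exists. We call a point *symmetric* if it is even in $x_2,\dots,x_d$. By uniqueness, central points are symmetric, and Newton steps preserve symmetry.

Our first result makes no assumption on the search directions.

**Theorem 1** *Let $\gamma,\omega\in(0,1)$. There are $c,\theta>0$ such that the following holds for the model problem on all sufficiently fine meshes. Put $\epsilon=\theta/\log(1/h)$ if $d=2$, and $\epsilon=\theta$ if $d=3$. Every sequence of points in $\mathcal N(\gamma)$ with $\mu_0\ge1$ and*

$$\omega\mu_k\le\mu_{k+1}\le\mu_k,\qquad s^{k+1}\ge\omega s^k\tag{7}$$

*needs at least $c\sqrt{N/\log N}$ steps if $d=2$, and at least $cN^{1/3}$ steps if $d=3$, to reach $\mu_k\le\epsilon$.*

Condition (7) holds for every method that decreases $\mu$ and moves at most a fixed fraction of the way to the boundary. Theorem 1 therefore includes predictor–corrector and multiple-corrector schemes with these properties, provided their iterates stay in $\mathcal N(\gamma)$.

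**Theorem 2** *Let $\gamma,\sigma\in(0,1)$ and $\eta\in(0,1]$. There are $c,\theta>0$ such that the following holds for the model problem on all sufficiently fine meshes. Start the Long-Step Method at a symmetric point of $\mathcal N(\gamma)$ with $\mu_0\ge1$, for instance a central point. Then it needs at least*

$$cN^{3/4}$$

*iterations to reach $\mu\le\theta h^{2-d/2}$. These iterations occur while $\mu$ decreases by a bounded factor.*

From the central point with $\mu_0=1$, the short-step method [8] reaches $\mu\le\epsilon$ in $O(\sqrt N\log(1/\epsilon))$ iterations. Theorem 1 is therefore sharp up to logarithms for $d=2$. Theorem 2 separates the two methods by a factor of order $N^{1/4}/\log N$.

## 4 The motion of the contact point

Throughout, $h$ is sufficiently small. We write $\Phi(r)=\log(8/r)$ if $d=2$, and $\Phi(r)=1/r$ if $d=3$. We let $\mathcal E'$ be the set of nodes in $\Omega'$, and put

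$$z^*=g_0-q,\qquad g'=(g_{he_1}-g_0)/h.$$

### 4.1 Discrete Green's functions

The $Q1$ stiffness matrix equals $\frac83h^{d-2}(I-P)$, where $P$ is the transition matrix of a random walk stopped at $\partial\Omega$. This walk is symmetric and irreducible, and has finite range and isotropic covariance. In particular, $K$ satisfies the discrete maximum principle. By [7, Theorems 4.3.1 and 4.4.4], its stencil has a fundamental solution $\Gamma_h$ on $h\mathbb Z^d$ with

$$|\Gamma_h(x)-\Gamma(x)|\le Ch^2|x|^{-d}\quad(x\ne0),\qquad|\Gamma_h(0)-\Gamma(he_1)|\le Ch^{2-d}.\tag{8}$$

**Lemma 2**

*(a) For all nodes, $0\le g_x(\xi)\le C\Phi(|x-\xi|+h)$. If $|x|,|\xi|\le\frac12$, then also $g_x(\xi)\ge c\Phi(|x-\xi|+h)-C$.*

*(b) For $|x|\le\frac12$, the difference quotients of $g_x(\xi)$ in $x$ of order $j\in\{1,2\}$ are bounded by $C(|x-\xi|+h)^{2-d-j}$.*

*(c) Outside any fixed ball about the origin, $z^*=\zeta+O(h)$, $g_0\to G(0,\cdot)$ and $g'\to G'$, uniformly as $h\to0$.*

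*(d) With $\psi$ sampled at the nodes, $\|H\psi-g'\|_{\mathcal E'}\to0$.*

*Proof* The function $K^{-1}\mathbf 1_x$ is $\Gamma_h(\cdot-x)$ minus the discrete harmonic function with the same boundary values. Those values are always at least $-C$. If $|x|\le\frac12$, they are bounded together with their first two difference quotients in $x$. The maximum principle and (8) give (a) and (b) for $K^{-1}\mathbf 1_x$, and averaging with $\bar M$ preserves these bounds.

For (c), let $x,x'$ be nodes and let $\xi\in\operatorname{supp}\phi_{x'}$. Then (8) gives $|\Gamma_h(x-x')-\Gamma(x-\xi)|\le Ch|x-\xi|^{1-d}$, so

$$\sum_{x'}y_d(x')\Gamma_h(x-x')=(\Gamma*\widehat y)(x)+O(h).$$

The lattice potential of $\mathbf 1_0-y_d$ is therefore $\zeta+O(h)$ away from the origin, and in particular $O(h)$ on $\partial\Omega$. The maximum principle gives the first claim. The other two follow from (8) and the standard fact that discrete harmonic functions converge uniformly when their boundary values converge uniformly to a continuous function.

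For (d), the interpolants of $\psi$ converge to $\psi$ in $L_2$. By convergence of the Galerkin method, $H\psi$ converges to $\beta\psi+\mathcal S^2\psi$ in $L_2$. Now use (6) and (c). □

Part (a) implies $\|Sf\|_\infty\le C\|f\|$. It also gives a constant $C_0$ with $|q|+|\bar MS^2u|\le C_0$ whenever $\|u\|\le1$. We fix $R\in(0,\frac18]$ so small that

$$g_x(\xi)\ge\max\{4(C_0+1),\ c\Phi(|x-\xi|+h)\}\qquad\text{for }|x|,|\xi|<R.\tag{9}$$

Let $\mathcal C$ be the set of nodes with $|x|<R$, and let $\mathcal E$ be the set of all other nodes. Then $z^*\ge0$ on $\mathcal C$. By parts (a) and (b),

$$\|g_x-g_{x'}\|_{\mathcal E}\le C|x-x'|\qquad\text{for all }x,\text{ if }|x'|\le R/4.\tag{10}$$

### 4.2 Location of the contact point

Let $\mu_*=c_*/\log(1/h)$ if $d=2$, and $\mu_*=c_*$ if $d=3$, where $c_*$ is a sufficiently small constant. In Lemmas 3–5 we consider an arbitrary point of $\mathcal N(\gamma)$ with $h^2\le\mu\le\mu_*$. We regard $\nu$ as a measure, with total mass $m=\sum_x\nu(x)$.

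**Lemma 3** *We have*

$$\|u\|^2+(z,|u_a|)+(\zeta,u)_{\mathcal E}+\sum_x\nu(x)|x|^2+s(0)\le C\mu,\tag{11}$$

*where every term is nonnegative. Moreover $|m-1|+\|z\|_{\mathcal E'}\le C\sqrt\mu$, and*

$$z\ge\tfrac12\sum_x\nu(x)g_x\ge1,\qquad0<u\le\mu/\gamma\qquad\text{on }\mathcal C.\tag{12}$$

*Proof* Insert (3) in the duality gap $(z,t)+\sum_x\nu(x)s(x)$, and use $y(0)=-s(0)$. This gives

$$2Nh^d\mu=(Hu,u)+(z,|u_a|)+(z^*,u)+\sum_x\nu(x)|x|^2+s(0).$$

Since $u>0$ in $\Omega_0$, we have $(z^*,u)\ge(\zeta,u)_{\mathcal E}-Ch\|u\|$. As $h^2\le\mu$, this proves (11).

Next, write (3) as

$$z=Hu+z^*+(m-1)g_0+\sum_x\nu(x)(g_x-g_0).\tag{13}$$

By (10), (11) and the Cauchy–Schwarz inequality, the last sum has norm at most $C\sqrt{m\mu}$ on $\mathcal E$. Pair (13) with $|u_a|$. This function vanishes off $\mathcal E'$, and on $\mathcal E'$ we have $z^*=O(h)$. Since $(g_0,|u_a|)\ge c$, we obtain $|m-1|\le C\sqrt\mu(1+\sqrt m)$. Hence $|m-1|\le C\sqrt\mu$, and (13) then bounds $\|z\|_{\mathcal E'}$.

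By (11), $\mathcal C$ carries mass at least $\frac12$. On $\mathcal C$ we have $\bar Mu\ge0$, so $z\ge\sum_x\nu(x)g_x-C_0$ there. Now (9) and $uz\le\mu/\gamma$ give (12). □

Let $p$ be a node at which $s$ is smallest. We call it the *contact point*, and write $r(x)=|x-p|$.

**Lemma 4** *We have*

$$s(x)\ge r(x)^2/10\qquad\text{whenever }r(x)\ge2h.\tag{14}$$

*Furthermore $z\ge c\Phi(r+h)$ on $\mathcal C$, and*

$$\nu(p)\ge c,\qquad s(p)\le C\mu h^d,\qquad|p|\le C\sqrt\mu,\qquad\sum_x\nu(x)r(x)\le C(\mu+h).\tag{15}$$

*Proof* We have $\|y\|_\infty\le C\sqrt\mu$ and $s(p)\le s(0)\le C\mu$. Hence $|p|\le C\mu^{1/4}\le R/4$, and (14) holds when $r(x)\ge R/4$.

Suppose that (14) fails. Choose a violating node $x$ for which $\ell=r(x)$ is largest, so that $2h\le\ell<R/4$. Write $x-p=e+e'$, where $e$ and $e'$ are lattice vectors obtained by splitting each coordinate as evenly as possible. Define

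$$\mathcal Df=f(x)+f(p)-f(p+e)-f(p+e').$$

Minimality of $s(p)$ gives $s(x)\ge\mathcal Ds$. Also

$$\mathcal Dy_b=2e\cdot e'\ge(\ell^2-dh^2)/2\ge\ell^2/8.$$

To estimate $\mathcal Dy$, put $f=g_x+g_p-g_{p+e}-g_{p+e'}$. We sum the bounds of Lemma 2(b) along lattice paths in the box with corners $p$ and $x$. Second differences give $|f(\xi)|\le C\ell^2r(\xi)^{-d}$ for $r(\xi)\ge2\ell$. First differences give $h^d\sum_{r(\xi)<2\ell}|f(\xi)|\le C\ell^2$. With (11) and (12), this yields

$$|\mathcal Dy|=|(f,u)|\le C\ell^2(\sqrt\mu+J),\qquad J=h^d\sum_{\xi\in\mathcal C,\ r(\xi)\ge2\ell}u(\xi)r(\xi)^{-d}.$$

If $d=2$, then $J\le C\mu\log(1/h)\le Cc_*$.

If $d=3$, the choice of $x$ shows that the nodes with $r>\ell$ carry mass at most $C\mu h^3\sum r^{-2}\le C\mu$. Thus mass at least $\frac12$ lies within distance $\ell$ of $p$. By (9) and (12), the nodes in the sum $J$ satisfy $z\ge c/r$, and hence $u\le C\mu r$. It follows that $J\le C\mu\le Cc_*$.

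In both cases $|\mathcal Dy|\le\ell^2/40$ for small $c_*$. This gives $s(x)\ge\ell^2/10$, a contradiction.

By (14), we have $\nu\le C\mu h^dr^{-2}$ where $r\ge2h$. These nodes carry mass at most $Cc_*$, and contribute at most $C\mu$ to $\sum\nu r$. The boundedly many remaining nodes therefore carry mass at least $\frac12$. Since $s(p)$ is minimal, $\nu(p)\ge\gamma^2\max_x\nu(x)\ge c$. The other claims follow from $s(p)\nu(p)\le\mu h^d/\gamma$, (9), (11) and (12). □

We now show that the barrier on $B$ pushes the contact point away from its final position. This holds however the products $w_i$ are distributed within the neighbourhood.

**Lemma 5** *The first coordinate of $p$ satisfies*

$$2p_1=(g',u)_{\mathcal E}+O(\mu+h).\tag{16}$$

*There are constants $0<c_1\le C_1$ such that $c_1\sqrt\mu\le p_1\le C_1\sqrt\mu$, provided $\mu/h^2$ exceeds a sufficiently large constant.*

*Proof* Let $x\in\{p,p-he_1\}$. By Lemma 2(b), the function $(g_{x+he_1}-g_x)/h$ has bounded $\|\cdot\|_1$ norm, and equals $g'+O(\sqrt\mu)$ on $\mathcal E$. Hence, by (11) and (12),

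$$(y(x+he_1)-y(x))/h=(g',u)_{\mathcal E}+O(\mu).$$

The inequalities $s(p\pm he_1)\ge s(p)$ now give (16). The upper bound on $p_1$ is contained in (15).

For the lower bound, let $o(\cdot)$ refer to $\mu\to0$ and $h^2/\mu\to0$, uniformly over the points considered. We first claim that

$$\|u\|_{1,\overline{\Omega_0}}+\|z\|_{1,\mathcal E'\setminus B}=o(\sqrt\mu).\tag{17}$$

Fix $\ell>0$. The nodes within distance $\ell$ of $\partial\Omega_0\cup\partial B$ contribute at most $C\sqrt{(\ell+h)\mu}$, by Lemma 3 and the Cauchy–Schwarz inequality. On the remaining nodes, $\zeta$ (for the first norm) or $|u_a|$ (for the second) is bounded below by a constant depending on $\ell$. By (11) and (12), these nodes contribute at most $C(\ell)\mu$. Since $\ell$ is arbitrary, (17) follows.

Now pair (13) with $\psi$. Since $\psi$ is odd in $x_1$, it is orthogonal to $g_0$ and to $g_{he_j}$ for $j\ge2$. Using (10), (15) and a discrete Taylor expansion of $g_p$ on $\mathcal E$, we obtain

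$$(z,\psi)=(u,H\psi)+p_1(g',\psi)+O(\mu+h).$$

The function $H\psi$ is bounded, and $g'$ is bounded on $\mathcal E$. Thus Lemma 2(d) and (17) give $(u,H\psi)=(g',u)_{\mathcal E}+o(\sqrt\mu)$. With (16) and (17), we conclude that

$$\big(2+(g',\psi)\big)\,p_1=(z,\psi)_B+o(\sqrt\mu).$$

By (6), $(g',\psi)$ converges to a positive number. By (11), at least half of the nodes in $B$ satisfy $t=u\le C\sqrt\mu$, and at these nodes $z\ge c\sqrt\mu$. Since $\psi\ge c$ on $B$, we have $(z,\psi)_B\ge c\sqrt\mu$, which proves the lower bound. □

### 4.3 Proof of Theorem 1

**Lemma 6** *Consider a sequence in $\mathcal N(\gamma)$ which satisfies (7), starts with $\mu_0\ge1$, and reaches $\mu_k\le\epsilon$. Suppose that $Ch^2\le\epsilon\le c\mu_*$, for suitable constants. Then there are indices $k_0<k_1$, where $k_1$ is the first index with $\mu_k\le\epsilon$, such that*

$$\omega\epsilon\le\mu_k\le C\epsilon\quad(k_0\le k\le k_1),\qquad|p^{k+1}-p^k|<2h\quad(k_0\le k<k_1),$$

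*and $p_1^{k_0}-p_1^{k_1}\ge C_1\sqrt\epsilon$.*

*Proof* Let $k_0$ be the last index with $\mu_k\ge(2C_1/c_1)^2\epsilon$. The bounds on $\mu_k$ follow from (7), and the total displacement follows from Lemma 5. By (7) and (15),

$$s^k(p^{k+1})\le s^{k+1}(p^{k+1})/\omega\le C\epsilon h^d<(2h)^2/10.$$

Hence (14) gives $|p^{k+1}-p^k|<2h$. □

It follows that $k_1-k_0\ge C_1\sqrt\epsilon/(2h)$. Taking $\epsilon$ to be a small multiple of $\mu_*$ proves Theorem 1. □

## 5 The cost of long steps

### 5.1 The Newton direction

In this subsection we consider a symmetric point of $\mathcal N(\gamma)$ with $h^2\le\mu\le h^{1/4}$. We put

$$v=\sqrt\mu/h\ge1,\qquad\rho(x)=h^2\nu(x)/s(x).$$

The number $v$ measures how many nodes the contact point passes during a constant reduction of $\mu$. The ratio $\rho(x)$ measures how strongly the state bound at $x$ is active.

**Lemma 7** *The contact point lies on the $x_1$-axis. It has a neighbour $p'=p+\varsigma he_1$, with $\varsigma=\pm1$, such that*

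$$s(x)\ge r(x)^2/10\quad\text{and}\quad\rho(x)\le C\mu\qquad\text{for all }x\notin\{p,p'\}.$$

*Also $\rho(p)\ge c/\mu$.*

*Proof* For $|x|\le R/2$, Lemmas 2(b) and 3 bound the second difference quotients of $y$ by $C\sqrt\mu+C\mu\log(1/h)\le1$. Hence

$$s(x+he_j)-2s(x)+s(x-he_j)\ge h^2\qquad(j=1,\dots,d)$$

in this ball. By symmetry, $p$ lies on the axis, and $s\ge h^2/2$ at the nodes of the ball that are off the axis. At least one of the two neighbours of $p$ on the axis also has $s\ge h^2/2$, and we let $p'$ be the other. Together with (14), this proves the bound on $s$. The bounds on $\rho$ follow from $s\nu\le\mu h^d/\gamma$ and (15). □

We next define a scalar which drives the motion of the contact point. Let $D=\operatorname{diag}(z/t)$, and let $A$ be the principal submatrix of $H+D$ on $\mathcal E$. Let $\chi$ be the vector of the numbers $\chi_i$ that belong to the control bounds. Set

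$$\langle f,\tilde f\rangle=(f,A^{-1}\tilde f)_{\mathcal E},\qquad g^\perp=g'-\frac{\langle g',g_0\rangle}{\langle g_0,g_0\rangle}\,g_0,\qquad F=\langle z\chi,g^\perp\rangle.$$

Since $A\succeq cI$ and $A\succeq D$ on $\mathcal E$, we have

$$\langle f,f\rangle\le C\|f\|_{\mathcal E}^2\quad\text{for all }f,\qquad\langle f,f\rangle\le(z,t)\le C\mu\quad\text{if }|f|\le z.\tag{18}$$

We also have $\langle g_0,g_0\rangle\ge c$. To see this, fix a closed ball in $\Omega'\setminus B$. By (11), at least half of its nodes satisfy $t\ge c$, and hence $D\le1$. If $f$ is the indicator of these nodes, then $\langle g_0,g_0\rangle\ge(g_0,f)^2/(Af,f)\ge c$. In particular, the coefficient of $g_0$ in $g^\perp$ is bounded.

**Lemma 8** *Let $a_*=\delta s(p')/s(p')$ and $\rho_*=\rho(p')$.*

*(a) Every inequality other than the state bound at $p'$ satisfies $|a_i|+|b_i|\le Cv$. The control bounds on $\mathcal E$ satisfy $|a_i|+|b_i|\le C$.*

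*(b) $|(g',\delta u)_{\mathcal E}|\le|F|+C(\mu+h)$.*

*(c) $\displaystyle|a_*|\ge c\sqrt N\,\frac{\sqrt{\rho_*}}{1+\rho_*}\cdot\frac{|F|-C(\mu+h)}{\sqrt\mu}$.*

*Proof* *Step 1: state increments.* By Lemma 1(a) and (15),

$$|\delta s(p)|\le Ch^{-d/2}s(p)\le C\mu h.\tag{19}$$

On $\mathcal C$ we have $t=u\le C\mu/\Phi(r+h)$. Lemma 1(a) therefore gives

$$\|\delta u\|_{\mathcal C}\le C\mu,\qquad|(f,\delta u)_{\mathcal C}|\le C\mu\,\|f/\Phi(r+h)\|_{\mathcal C}\quad\text{for all }f.\tag{20}$$

We apply this to $f=g_x-g_p$, for which the last norm is at most $Cr(x)$. For $r(x)\ge R/4$, this bound is immediate from Lemma 2(a). Otherwise, the nodes with $r<2r(x)$ contribute at most $Cr(x)^d$ to the squared norm, by Lemma 2(a). By Lemma 2(b), the remaining nodes contribute at most

$$Cr(x)^2h^d\sum r^{2-2d}\,\Phi(r+h)^{-2}\le Cr(x)^2.$$

Thus

$$|(g_x-g_p,\delta u)_{\mathcal C}|\le C\mu\,r(x).\tag{21}$$

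Since $\delta s(x)=-(g_x,\delta u)$, the estimates (10), (19) and (21) give $|\delta s(x)|\le C\sqrt\mu\,r(x)$ for $x\ne p$. By Lemma 7 and (4), all nodes outside $\{p,p'\}$ therefore satisfy

$$|\delta s|/s\le C\sqrt\mu/r,\qquad|\delta\nu|\le C(1+\sqrt\mu/r)\,\nu,\qquad\nu\le C\mu h^dr^{-2}.\tag{22}$$

*Step 2: multiplier increments.* Put $\delta m=\sum_x\delta\nu(x)$ and $\tau=h\,\delta\nu(p')$. Then

$$\sum_x\delta\nu(x)g_x=\delta m\,g_p+\tau\,\frac{g_{p'}-g_p}h+\sum_{x\ne p,p'}\delta\nu(x)(g_x-g_p).$$

Evaluate this at a node $\xi$ with $|\xi|\ge3R/4$. By (22) and Lemma 2(b), the terms of the last sum with $r(x)\le R/4$ contribute at most $C\mu+C\mu^{3/2}\log(1/h)\le C\mu$. The other terms contribute at most $C\mu$, by Lemma 2(a). At such nodes we also have

$$g_p=g_0+O(\sqrt\mu),\qquad(g_{p'}-g_p)/h=\varsigma g'+O(\sqrt\mu).$$

Now $\sum_x\delta\nu(x)g_x=\delta z-H\delta u$. By Lemmas 1(a) and 3 and the Cauchy–Schwarz inequality, the $\|\cdot\|_{1,\mathcal E'}$ norm of this function is at most $C\sqrt\mu$. The limits of $g_0$ and $g'$ are linearly independent on $\Omega'$. Hence $|\delta m|+|\tau|\le C\sqrt\mu$, and

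$$\sum_x\delta\nu(x)g_x=\delta m\,g_0+\varsigma\tau g'+O(\mu)\qquad\text{on }\{|\xi|\ge3R/4\}.\tag{23}$$

In particular $|\delta\nu(p')|\le Cv$. The bound on $\delta m$ and (22) then give $|\delta\nu(p)|\le Cv$. Since $\nu(p)\ge c$, this completes the proof of (a) for the state bounds.

*Step 3: control increments.* By (4) we have $\delta z=z\chi-D\,\delta u$, so

$$(\beta\bar M+D)\,\delta u=z\chi-f,\qquad f=\bar MS^2\delta u+\sum_x\delta\nu(x)g_x.\tag{24}$$

By (23), $|f|\le C\sqrt\mu$ on $\{|\xi|\ge3R/4\}$. On $\mathcal C$ we have $|f|\le Cvz$. This follows from Step 2, (12), (22), and the bound $g_p+g_{p'}\le C\Phi(r+h)\le Cz$.

Let $\Lambda=(I+D)^{1/2}$. Since $\Lambda^{-1}z\le\sqrt{tz}\le C\sqrt\mu$, the vector $\Lambda^{-1}(z\chi-f)$ is bounded by $Cv\sqrt\mu$ everywhere, and by $C\sqrt\mu$ on $\{|\xi|\ge3R/4\}$.

The symmetric matrix $\Lambda^{-1}(\beta\bar M+D)\Lambda^{-1}$ couples only neighbouring nodes, and its spectrum lies in $[c,C]$. A Neumann series therefore bounds the entries of its inverse by $Ce^{-c|x-\xi|/h}$ (see also [4]). Consequently $|\Lambda\,\delta u|\le Cv\sqrt\mu$ everywhere, and $|\Lambda\,\delta u|\le C\sqrt\mu$ on $\mathcal E$. As $|\delta u|/t\le|\Lambda\,\delta u|/\sqrt{\gamma\mu}$, part (a) follows.

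*Step 4: the increment at $p'$.* Put $\vartheta=-\varsigma\,\delta s(p')/h$. From (19)–(21) and the expansions in Step 2,

$$(g_0,\delta u)_{\mathcal E}=O(\mu),\qquad(g',\delta u)_{\mathcal E}=\vartheta+O(\mu).\tag{25}$$

Equation (4) at $p'$ gives $\varsigma\tau=\rho_*\vartheta+O(h)$. By (20), (23) and (24),

$$A\,(\delta u|_{\mathcal E})+\delta m\,g_0+\varsigma\tau g'=z\chi+O(\mu)\qquad\text{in the norm }\|\cdot\|_{\mathcal E}.$$

Pairing this with $A^{-1}g^\perp$ removes the term in $\delta m$, and leaves

$$\big(1+\rho_*\langle g^\perp,g^\perp\rangle\big)\,\vartheta=F+O(\mu+h).\tag{26}$$

Here $0\le\langle g^\perp,g^\perp\rangle\le C$. Part (b) follows from (25) and (26). Part (c) follows from (26), because $|a_*|=h|\vartheta|/s(p')$ and $s(p')^2\le h^{d+2}\mu/(\gamma\rho_*)$. □

Although $\rho_*$ varies rapidly as the contact point passes a node, $F$ varies slowly.

**Lemma 9** *Take two points of the kind considered in this subsection, with values $F$ and $\widetilde F$. Suppose that their values of $\mu$, and their values of $t$ and $z$ at each node of $\mathcal E$, agree up to factors in $[e^{-\ell},e^\ell]$, where $0<\ell\le1$. Then $|F-\widetilde F|\le C\ell\sqrt\mu$.*

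*Proof* The two matrices $A$ agree up to factors $e^{\pm2\ell}$ in the semidefinite order. Hence $\langle f,\tilde f\rangle$ changes by at most $C\ell\langle f,f\rangle^{1/2}\langle\tilde f,\tilde f\rangle^{1/2}$. Since $\langle g_0,g_0\rangle\ge c$, the coefficient of $g_0$ in $g^\perp$ changes by at most $C\ell$. The vector $z\chi=\sigma\mu/t-z$ changes on $\mathcal E$ by at most $C\ell z$. The claim now follows from (18). □

### 5.2 Proof of Theorem 2

Let $\epsilon=\theta h^{2-d/2}$. We will choose constants $\ell$, $L$ and $\theta\le1$ in this order, and then take $h$ small. In Steps 1–3, the constants $c,C$ do not depend on these three choices.

By Lemma 1(c), the iterates satisfy (7), so Lemma 6 applies. The iterates with $k_0\le k\le k_1$ are symmetric, and have $\mu_k$ comparable to $\epsilon$. Section 5.1 therefore applies to them, and $\mu_k+h=o(\sqrt\epsilon)$ as $h\to0$.

*Step 1: a block of iterations on which $F$ is large.* The decrease condition gives $\sum_{k_0\le k<k_1}\alpha_k\le C$. At most $C/\ell$ of these steps have $\alpha_k>\ell$, and together they move $p$ by at most $Ch/\ell=o(\sqrt\epsilon)$. The other steps can be grouped into at most $C/\ell$ blocks of consecutive steps, each of total length at most $2\ell$. By Lemma 6, over one of these blocks

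$$p_1\ \text{decreases by at least}\ c_2\ell\sqrt\epsilon,\tag{27}$$

where $c_2>0$ is independent of $\ell$.

By (16), the quantity $(g',u)_{\mathcal E}$ decreases over this block by at least $2c_2\ell\sqrt\epsilon-o(\sqrt\epsilon)$. Each step changes it by $\alpha_k(g',\delta u)_{\mathcal E}$. Lemma 8(b) therefore gives $|F|\ge\frac12c_2\sqrt\epsilon$ at some iterate of the block.

By Lemma 8(a) and (5), the value of $\mu$ and the values of $t,z$ on $\mathcal E$ vary by factors $e^{\pm C\ell}$ within the block. We fix $\ell$ so small that Lemma 9 gives

$$|F|\ge\tfrac14c_2\sqrt\epsilon\qquad\text{throughout the block}.\tag{28}$$

*Step 2: disjoint passages.* The contact point moves by less than $2h$ per step. By (27), at least $c\ell\sqrt\epsilon/h$ distinct nodes are contact points during the block, and are different from $p$ and $p'$ at its first iterate. Let $x$ be one of them.

By Lemma 7, $\rho(x)$ rises during the block from at most $C\epsilon$ to at least $c/\epsilon$. By Lemma 1(c), one step changes $\log\rho(x)$ by at most a constant $C_3$. Let $L>C_3$. Consider the first iterate of the block with $\log\rho(x)>L$, and the last iterate before it with $\log\rho(x)<0$. We call the iterates strictly between them the *passage* of $x$, and denote their number by $T$. These iterates satisfy $1\le\rho(x)\le e^L$, and the steps taken from them raise $\log\rho(x)$ by at least $L-C_3$ in total.

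For small $h$, Lemma 7 forces $x=p'$ throughout the passage. Passages of different nodes are therefore disjoint. Moreover, Lemma 8(c) and (28) give

$$|a_*|\ge W:=ce^{-L/2}\sqrt N\qquad\text{throughout the passage}.\tag{29}$$

*Step 3: each passage is long.* Consider an iterate of the passage, and let $w_*$ and $b_*$ belong to the state bound at $x$. By (4), one of $a_*,b_*$ is at most $-|a_*|/2$. Positivity of the slack and the multiplier therefore gives $\bar\alpha\le2/W$.

By Lemmas 1(b) and 8(a), every condition defining $\bar\alpha$, except $w_*(\alpha)\ge\gamma\mu(\alpha)$, holds strictly for $0<\alpha\le c/v^2$. Here $v^2\le C\theta\sqrt N$. Given $L$, we choose $\theta$ so small that $2/W<c/v^2$. The remaining condition must then hold with equality at $\bar\alpha$.

Define the margin $\Xi(\alpha)=(w_*(\alpha)-\gamma\mu(\alpha))/\epsilon$, and write $\Xi=\Xi(0)\in[0,C]$. By (5),

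$$\Xi(\alpha)=(1-\alpha)\Xi+\alpha U-\alpha^2V,$$

where $U=\sigma(1-\gamma)\mu/\epsilon\in(0,C]$ and $V=(\gamma\widetilde\mu-w_*a_*b_*)/\epsilon\ge ca_*^2$. The equality $\Xi(\bar\alpha)=0$ reads

$$\bar\alpha^2V=(1-\bar\alpha)\Xi+\bar\alpha U.\tag{30}$$

Together with (29), it implies

$$\bar\alpha|a_*|\le C\big(\sqrt\Xi+W^{-1}\big),\qquad\bar\alpha\le C\big(W^{-1}\sqrt\Xi+W^{-2}\big).\tag{31}$$

The step actually taken has $\eta\bar\alpha\le\alpha\le\bar\alpha$. By (30), (31) and Young's inequality, the new margin satisfies

$$\Xi(\alpha)\le(1-\eta^2)\Xi+C\bar\alpha\le(1-\tfrac12\eta^2)\Xi+CW^{-2}.$$

After $j$ steps of the passage we therefore have

$$\sqrt\Xi\le C(1-\tfrac12\eta^2)^{j/2}+CW^{-1}.\tag{32}$$

A step changes $\log\rho(x)$ by $\log(1+\alpha b_*)-\log(1+\alpha a_*)$. By Lemma 1(c), this is at most $C\bar\alpha|a_*|$. Summing over the passage, and using (31) and (32), we obtain

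$$L-C_3\le C_4+C_4T/W,$$

where $C_4$ is independent of $L$ and $\theta$. We choose $L=C_3+2C_4$, and conclude that $T\ge W$.

*Step 4: counting.* The constants $\ell,L,\theta$ are now fixed. There are at least $c\sqrt\epsilon/h\ge cN^{1/4}$ disjoint passages, each containing at least $c\sqrt N$ iterations. All of them lie between $k_0$ and $k_1$, where $\mu$ changes by a bounded factor. □

**Remark 1** If $\sigma>\frac14$ and the starting point is central, then Theorem 2 also holds for the one-sided neighbourhood $\{w_i\ge\gamma\mu\}$. The reason, in the spirit of [13], is that Newton steps cannot create very large products. Choose $\bar\gamma\ge1/\gamma$ with $\sigma/\bar\gamma\le2\sqrt\sigma-1$, and suppose that $\gamma\le w_i/\mu\le\bar\gamma$. The arithmetic–geometric mean inequality, convexity in $\sqrt{w_i/\mu}$, and (5) give

$$\sqrt{\frac{w_i(\alpha)}\mu}\le\Big(1-\frac\alpha2\Big)\sqrt{\frac{w_i}\mu}+\frac{\alpha\sigma}2\sqrt{\frac\mu{w_i}}\le\sqrt{\bar\gamma}\,(1-\alpha+\alpha\sqrt\sigma)\le\sqrt{\frac{\bar\gamma\,\mu(\alpha)}\mu}.$$

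All iterates thus lie in $\mathcal N(1/\bar\gamma)$, and the proof applies with different constants.

## 6 Concluding remarks

We have shown that refining one smooth Poisson control problem can make interior point iteration counts grow polynomially. In two dimensions the example attains the classical $\sqrt N$ bound up to logarithms. In both two and three dimensions, the Long-Step Method with a symmetric start needs $\Omega(N^{3/4})$ iterations. The Newton systems are solved exactly in this result, so the slowdown cannot be attributed to the linear algebra.

The results are asymptotic, and we have not estimated the mesh size at which they become visible. They also do not contradict the experiments in [10]. That implementation allows infeasible iterates, uses separate primal and dual step lengths, and enforces no neighbourhood, so it is not covered here. Theorem 1 shows that a fast method for the model problem must give up feasibility, condition (7), or uniformly comparable complementarity products.

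Three questions remain open. We do not know whether the exponent $3/4$ can be raised to one for a fixed smooth problem, or which exponents are possible under strict complementarity. The proofs also suggest a remedy, namely to assign much larger complementarity targets to nodes where the state multiplier concentrates. A convergence theory for such a method would be a natural next step.
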